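# Short Proofs of Cluster Consensus on Matrix-weighted Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits two theorems of Pan, Shao, Mesbahi, Li and Xi on cluster consensus over undirected matrix-weighted switching networks with a positive dwell time. Each is proved in a few lines under its original hypotheses, using the orthogonal projector $P$ onto the common null space of the Laplacians. First, when finitely many networks each recur infinitely often, one integration of the protocol shows that a convergent trajectory has limit $Px(0)$. Second, for arbitrarily many networks, the eigenvalue in their sufficient condition is the squared distance from a state transition matrix to $P$. Their theorem then follows by taking norms in one matrix product, and its condition proves to be necessary for convergence to $Px(0)$ from every initial state. Finally, for finitely many networks, each active for an infinite total time, a short convergence proof is given that needs no dwell time. Under structural balance and a spanning tree condition, it yields bipartite consensus.

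**Keywords:** matrix-weighted network, switching network, cluster consensus, orthogonal projector, bipartite consensus

## 1. Introduction

Agents with vector-valued states may exchange some components of their states and withhold others. Matrix-valued edge weights describe such interactions. The long-run behavior is then governed by the null space of the matrix-valued Laplacian, and a connected network can split into clusters [1]. Weights of both signs also allow bipartite consensus [2, 3].

For switching networks, Pan et al. [4] introduced the integral network and used it to study average consensus. Pan, Shao, Mesbahi, Li and Xi [5] extended the analysis to cluster consensus in two main theorems.

- Their Theorem 1 identifies the steady state when finitely many networks recur. Its proof uses a Barbalat-type lemma, the Peano–Baker series, and the idempotence and diagonalization of the limiting transition matrix.
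- Their Theorem 2 gives a sufficient condition for convergence with arbitrarily many networks. Its proof follows an error trajectory, estimating it by Rayleigh quotients on each time window and by a Lyapunov function inside the windows.

A null-space necessary condition for directed networks was recently given in [6].

This paper makes three contributions. First, both theorems of [5] are proved at full strength from one observation: multiplying $P$ by a state transition matrix $\Phi$, on either side, leaves $P$ unchanged. The first theorem then takes one integration, and the second takes one factorization of $\Phi-P$. Second, in the same setting, the condition of the second theorem is shown to be necessary for convergence to $Px(0)$ from all initial states. Third, the restrictions on dwell times and window lengths are removed from the graph-theoretic bipartite consensus criterion of [5], for finitely many networks that are each active for an infinite total time. No result of [5] is used in any proof.

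Several ingredients have precedents. Subtracting the limiting projector is a standard device in distributed averaging; see Xiao and Boyd [7]. Contraction on each window is also the reason behind the proofs in [4, 5], and the gain here is that it becomes a single algebraic identity. Limits along recurring dwell intervals, and the finiteness of the dissipated energy, are used for switched linear systems by Balde and Jouan [8]. Convergence without dwell time for finitely many switching gradient flows is known from Goebel and Sanfelice [9], who treat general convex functions. Its discrete-time counterpart goes back at least to Amemiya and Ando [10]. For that result we only supply a direct proof in the linear case.

§2 and §3 fix the notation and the model. §4 contains the results and their proofs, §5 gives two examples, and §6 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathbf 1_n$ for the all-ones vector. For a symmetric $r\times r$ matrix $S$, let $\mu_j(S)$ be its $j$-th largest eigenvalue, with $\mu_{r+1}(S)=0$. Thus $\|F\|^2=\mu_1(F^\top F)$.

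For a semi-definite matrix $S$, let $\operatorname{sgn}(S)\in\{1,-1,0\}$ be its sign, and put $|S|=\operatorname{sgn}(S)S$. If $S\succeq0$, then $z^\top Sz=0$ exactly when $Sz=0$. Consequently, for finitely many $S_p\succeq0$ and $c_p>0$,

$$\operatorname{null}\Big(\sum_p c_pS_p\Big)=\bigcap_p\operatorname{null}(S_p).\tag{1}$$

### 2.2. Graph Theory

A matrix-weighted network $\mathcal G$ on the nodes $1,\dots,n$ is given by symmetric $d\times d$ weights $A_{ij}=A_{ji}$. Each weight is positive or negative semi-definite, and $A_{ii}=0$. The edges are the pairs with $A_{ij}\ne0$.

The Laplacian $L\in\mathbb R^{dn\times dn}$ has diagonal blocks $\sum_j|A_{ij}|$ and off-diagonal blocks $-A_{ij}$. It is symmetric, and it is positive semi-definite because

$$z^\top Lz=\sum_{i<j}\big(z_i-\operatorname{sgn}(A_{ij})z_j\big)^\top|A_{ij}|\big(z_i-\operatorname{sgn}(A_{ij})z_j\big).\tag{2}$$

## 3. Problem Formulation

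On a switching network $\mathcal G(t)$, agent $i$ has state $x_i(t)\in\mathbb R^d$ and follows the protocol

$$\dot x_i=-\sum_j|A_{ij}(t)|\big(x_i-\operatorname{sgn}(A_{ij}(t))x_j\big).$$

Stacking the states gives

$$\dot x(t)=-L(t)x(t).\tag{3}$$

Let $\Phi(t,s)$, for $t\ge s\ge0$, be the state transition matrix of (3).

**Definition 1 (Cluster Consensus).** A trajectory of (3) reaches cluster consensus if it converges to some $x^*$. The clusters are the classes of agents that share a limit.

The following assumptions are those of [5].

**Assumption 1.** There are instants $0=t_0<t_1<\cdots$ and a number $\alpha>0$ such that $t_{k+1}-t_k\ge\alpha$ and $\mathcal G(t)$ is constant on each $[t_k,t_{k+1})$.

**Assumption 2.** Assumption 1 holds, and $\mathcal G(t)$ takes finitely many values $\mathcal G_1,\dots,\mathcal G_M$. Each of them occurs on infinitely many intervals $[t_k,t_{k+1})$.

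We write $L_p$ for the Laplacian of $\mathcal G_p$. Throughout,

$$\mathcal K=\bigcap_{t\ge0}\operatorname{null}(L(t)),$$

and $P$ is the orthogonal projector onto $\mathcal K$. For any orthonormal basis $\xi_1,\dots,\xi_m$ of $\mathcal K$,

$$Px(0)=\sum_{i=1}^m\big(\xi_i^\top x(0)\big)\xi_i,$$

which is the form in which [5] writes the steady state.

## 4. Main Results

We begin with the observation on which both theorems rest.

**Lemma 1.** *Under Assumption 1, every $\Phi=\Phi(t,s)$ satisfies*

$$\Phi P=P=P\Phi,\qquad\|\Phi\|\le1.$$

*Proof.* We have $L(t)P=0$, and $PL(t)=0$ by transposition. Since $L(t)\succeq0$, each matrix $e^{-\theta L(t)}$ with $\theta\ge0$ has the stated properties. They are preserved by products, and $\Phi$ is a product of such matrices. ∎

This already determines the steady state for finitely many networks.

**Theorem 1** ([5, Theorem 1])**.** *Under Assumption 2, if $x(t)\to x^*$, then $x^*\in\bigcap_{p=1}^M\operatorname{null}(L_p)=\mathcal K$ and $x^*=Px(0)$.*

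*Proof.* For the infinitely many $k$ with $\mathcal G(t_k)=\mathcal G_p$,

$$x(t_k+\alpha)-x(t_k)=-L_p\int_{t_k}^{t_k+\alpha}x(s)\,ds .$$

Letting $k\to\infty$ gives $0=-\alpha L_px^*$, so $x^*\in\mathcal K$. By Lemma 1, $Px(t)=Px(0)$ for all $t$. Hence $x^*=Px^*=Px(0)$. ∎

**Remark 1.** The proof involves only the given trajectory. The route through $\lim_{t\to\infty}\Phi(t,0)$ taken in [5] needs every trajectory to converge.

We now allow infinitely many networks.

**Definition 2 (Windows).** A window sequence is a subsequence $0=\tau_0<\tau_1<\cdots$ of $\{t_k\}$. For $l\ge0$, set

$$\Phi_l=\Phi(\tau_{l+1},\tau_l),\qquad\widetilde L_l=\frac1{\tau_{l+1}-\tau_l}\int_{\tau_l}^{\tau_{l+1}}L(t)\,dt .$$

When no edge changes sign, $\widetilde L_l$ is the Laplacian of the integral network of [4, 5] on $[\tau_l,\tau_{l+1})$. We shall not need that restriction. The next lemma identifies the eigenvalue used in [5] as a squared distance.

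**Lemma 2.** *Under Assumption 1, with $m=\dim\mathcal K$, every $\Phi=\Phi(t,s)$ satisfies*

$$\mu_{m+1}(\Phi^\top\Phi)=\|\Phi-P\|^2 .$$

*Proof.* By Lemma 1, $(\Phi-P)^\top(\Phi-P)=\Phi^\top\Phi-P$. Also by Lemma 1, the symmetric matrix $\Phi^\top\Phi$ has its spectrum in $[0,1]$ and is the identity on $\mathcal K$. Subtracting $P$ therefore replaces its $m$ largest eigenvalues by zeros and keeps the others. ∎

**Theorem 2** ([5, Theorem 2])**.** *Let Assumption 1 hold. Suppose that there are a window sequence and a number $q\in(0,1)$ such that*

*(a) all the $\widetilde L_l$ have the same null space, of dimension $m$;*

*(b) $\mu_{m+1}(\Phi_l^\top\Phi_l)\le q$ for all $l$.*

*Then this null space is $\mathcal K$, and every trajectory of (3) reaches cluster consensus with $x^*=Px(0)$.*

*Proof.* The windows cover $[0,\infty)$, so by (1) the null space in (a) is $\mathcal K$. By Lemma 2, condition (b) says that $\|\Phi_l-P\|\le\sqrt q$.

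By Lemma 1, any two transition matrices $F,G$ satisfy $F(G-P)=FG-P=(F-P)(G-P)$. Hence, for $l\ge1$ and $t\ge\tau_l$,

$$\Phi(t,0)-P=\Phi(t,\tau_l)\,(\Phi_{l-1}-P)\cdots(\Phi_0-P).$$

The right side has norm at most $q^{l/2}$, so $\Phi(t,0)\to P$. ∎

This completes the proofs of the two main theorems of [5]. The remaining results are not needed for them. We first show that the hypothesis of Theorem 2 is exactly what its conclusion requires.

**Theorem 3.** *Let Assumption 1 hold, and suppose that $x(t)\to Px(0)$ for every initial state. Then, for every $q\in(0,1)$, some window sequence satisfies (a) and (b).*

*Proof.* By hypothesis $\Phi(t,0)\to P$. For fixed $s$, Lemma 1 gives

$$\Phi(t,s)=\Phi(t,0)\Phi(s,0)^{-1}\longrightarrow P\,\Phi(s,0)^{-1}=P .$$

We can therefore choose $\tau_1,\tau_2,\dots$ successively among the $t_k$ so that $\|\Phi_l-P\|^2\le q$.

Clearly $\mathcal K\subseteq\operatorname{null}(\widetilde L_l)$. Let $z\in\operatorname{null}(\widetilde L_l)$ be orthogonal to $\mathcal K$. By (1), $L(t)z=0$ throughout the window, so $(\Phi_l-P)z=z$. Since $\|\Phi_l-P\|<1$, this forces $z=0$. Thus $\operatorname{null}(\widetilde L_l)=\mathcal K$, which is (a). Lemma 2 then gives (b). ∎

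We turn to bipartite consensus. Given signs $\sigma_1,\dots,\sigma_n\in\{1,-1\}$, put $C=\operatorname{diag}(\sigma_1,\dots,\sigma_n)\otimes I_d$. We call a limit *bipartite* if it has the form $C(\mathbf 1_n\otimes v)$. It consists of exactly two clusters when $v\ne0$ and both signs occur.

**Corollary 1** ([5, Corollary 1])**.** *In Theorem 2, suppose that the common null space is the range of $C(\mathbf 1_n\otimes\Psi)$, where $\Psi\in\mathbb R^{d\times m}$ has orthonormal columns. Then the limit is bipartite, with*

$$x_i(t)\longrightarrow\frac{\sigma_i}{n}\,\Psi\Psi^\top\sum_{j=1}^n\sigma_jx_j(0).$$

*Proof.* The columns of $n^{-1/2}C(\mathbf 1_n\otimes\Psi)$ are an orthonormal basis of $\mathcal K$. Hence $P=\frac1nC(\mathbf 1_n\mathbf 1_n^\top\otimes\Psi\Psi^\top)C$. ∎

To obtain a purely graph-theoretic criterion, [5] verifies (b) by drawing the dwell times from a finite set and bounding the window lengths. With finitely many networks, (b) can be bypassed. For switching signals, the following statement is a special case of the convergence result of [9]. We prove it with one quadratic function.

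**Theorem 4.** *Let $L(t)=\sum_{p=1}^Ma_p(t)L_p$, where the $L_p$ are symmetric positive semi-definite and the $a_p\ge0$ are locally integrable. Then every solution of (3) converges. If $\int_0^\infty a_p(t)\,dt=\infty$ for every $p$, the limit is the orthogonal projection of $x(0)$ onto $\bigcap_p\operatorname{null}(L_p)$.*

*Proof.* Solutions are absolutely continuous on bounded intervals, and derivatives are taken almost everywhere. We have

$$\frac d{dt}\|x\|^2=-2\sum_pa_p\,x^\top L_px\le0.\tag{4}$$

Thus $x(t)$ has a limit point $y$ as $t\to\infty$, and $\|x(t)\|\ge\|y\|$ for all $t$. Define

$$V(t)=2x(t)^\top\big(x(t)-y\big)=\|x(t)-y\|^2+\|x(t)\|^2-\|y\|^2 .$$

Then $V(t)\ge\|x(t)-y\|^2$, $\ \liminf_{t\to\infty}V(t)=0$, and

$$\dot V=-2\sum_pa_p\,(2x-y)^\top L_px .$$

Each function $z\mapsto(2z-y)^\top L_pz$ is nonnegative near $y$. Indeed, if $L_py=0$, it equals $2z^\top L_pz$. Otherwise its value at $y$ is $y^\top L_py>0$. As there are finitely many $p$, there is $r>0$ such that $\dot V\le0$ whenever $\|x-y\|\le r$.

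Given $\varepsilon\in(0,r)$, choose $s$ with $V(s)<\varepsilon^2$, so that $\|x(s)-y\|<\varepsilon$. At a first time $t>s$ with $\|x(t)-y\|=\varepsilon$, we would have $\varepsilon^2\le V(t)\le V(s)<\varepsilon^2$. No such time exists, and therefore $x(t)\to y$.

By (4), each integral $\int_0^\infty a_p\,x^\top L_px\,dt$ is finite, while $x^\top L_px\to y^\top L_py$. So $\int_0^\infty a_p\,dt=\infty$ forces $L_py=0$. If this holds for all $p$, then $y\in\bigcap_p\operatorname{null}(L_p)$. The projection of $x(t)$ onto this subspace is constant, because $\dot x$ is orthogonal to it. That projection therefore equals $y$. ∎

**Remark 2.** Under Assumption 2, take $a_p$ to be the indicator function of $\{t:\mathcal G(t)=\mathcal G_p\}$. Theorem 4 shows that the convergence assumed in Theorem 1 always takes place.

**Definition 3** ([5])**.** A switching network is *simultaneously structurally balanced* if there are fixed signs $\sigma_i\in\{1,-1\}$ with $\sigma_i\sigma_jA_{ij}(t)\succeq0$ for all $i,j,t$.

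**Corollary 2.** *Let $\mathcal G(t)$ switch measurably among $\mathcal G_1,\dots,\mathcal G_M$, each active for an infinite total time, and let it be simultaneously structurally balanced. Put $W_{ij}=\sum_p|A_{ij}(\mathcal G_p)|$. If the graph formed by the pairs with $W_{ij}\succ0$ has a spanning tree, then*

$$x_i(t)\longrightarrow\frac{\sigma_i}{n}\sum_{j=1}^n\sigma_jx_j(0).$$

*Proof.* On every edge, $\operatorname{sgn}(A_{ij})=\sigma_i\sigma_j$. Summing (2) over the networks gives

$$\sum_pz^\top L_pz=\sum_{i<j}(\sigma_iz_i-\sigma_jz_j)^\top W_{ij}(\sigma_iz_i-\sigma_jz_j).$$

By the spanning tree condition, this vanishes exactly when $\sigma_iz_i$ does not depend on $i$. Thus $\bigcap_p\operatorname{null}(L_p)$ is the range of $C(\mathbf 1_n\otimes I_d)$. Apply Theorem 4, with the projector computed in Corollary 1 for $\Psi=I_d$. ∎

**Remark 3.** This contains Corollary 2 of [5], which assumes balance, Assumption 2, and a spanning tree of definite edges in the integral network of every window. Up to sign, each integral weight is a nonnegative combination of the matrices $|A_{ij}(\mathcal G_p)|$. If it is definite, then $W_{ij}\succ0$ by (1). One such window is therefore enough.

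## 5. Examples

Both examples are solved analytically.

**Example 1 (no dwell time).** Let $n=3$ and $d=2$. The network $\mathcal G_1$ has the single edge $(1,2)$, with weight $I_2$. The network $\mathcal G_2$ has the single edge $(2,3)$, with weight $\operatorname{diag}(1,0)$. Let them alternate, with the $k$-th activation lasting $1/k$.

Assumption 1 fails, but each network is active for an infinite total time. By (2), $\mathcal K$ consists of the states in which agents 1 and 2 coincide and agent 3 shares their first coordinate. From the initial states $(0,0)$, $(3,2)$, $(6,5)$, Theorem 4 gives the limits $(3,1)$, $(3,1)$, $(3,5)$. The clusters are $\{1,2\}$ and $\{3\}$.

**Example 2 (infinitely many networks).** We adapt the classical slow-rotation construction for products of projections. Let $n=d=2$, and let $A_{12}(t)=\frac{\ln2}{2}u_ku_k^\top$ on $[k,k+1)$, where $u_k$ is a unit vector. During this interval the component of $e=x_1-x_2$ along $u_k$ is halved, and its orthogonal component is unchanged.

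Fix $e(0)\ne0$. Recursively choose $u_k$ normal to the line lying at the angle $\theta_k=1/(k+1)$ counterclockwise from $e(k)$. Then $\|e(k+1)\|\ge\|e(k)\|\cos\theta_k$, and $e$ turns counterclockwise by

$$\theta_k-\arctan\big(\tfrac12\tan\theta_k\big)\sim\tfrac12\theta_k .$$

Since $\prod_k\cos\theta_k>0$, the vector $e(k)$ stays away from zero. The turning angles tend to zero and have an infinite sum, so $e(k)$ does not converge. The finiteness assumption in Theorem 4 thus cannot be dropped, even with bounded weights and unit dwell times.

## 6. Conclusion

Both cluster consensus theorems of [5] follow from the relations $\Phi P=P=P\Phi$ and $\|\Phi\|\le1$. The first needs one integration over a dwell interval, and the second needs one factorization of $\Phi-P$. Under the dwell-time assumption, the condition of the second theorem characterizes convergence to $Px(0)$ from all initial states. For finitely many networks, each active for an infinite total time, this convergence holds without any dwell time. All of these arguments use the symmetry of the Laplacians, and directed networks are not covered.
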